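# Universal Regression without Empirical Integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online regression under general instance processes when the responses are adversarial and only have a finite empirical moment. For least squares, this means that predicting zero has finite long-run average loss. For every separable Banach value space and every loss $\|\cdot\|^\alpha$ with $\alpha>1$, we characterize the processes that admit universal learning. A single rule learns under all stationary instance processes, and the moment condition cannot be relaxed to any faster growth, even for i.i.d. instances. In contrast with the theory for bounded or empirically integrable responses, real-valued least squares has *no optimistically universal learning rule*. More generally, on an infinite instance space, such a rule exists if and only if finite-time mean estimation is *impossible* on the unit ball of the value space. For noiseless responses, we also identify the learnable processes and show that an optimistically universal rule always exists.

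## 1 Introduction

### 1.1 Motivation and background

In online regression, a learner receives an instance $X_t$, makes a prediction $\hat Y_t$, and then observes a response $Y_t$. It is *consistent* if its long-run average loss is at most that of every fixed measurable predictor. With an unbounded loss, little can be achieved unless the size of the responses is restricted. For least squares, the natural restriction is finite power:
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}Y_t^2<\infty .$$
This allows a handful of responses to carry a constant fraction of all the loss incurred so far. Existing guarantees for adversarial responses under general processes exclude such behavior. We ask what can be learned when it is allowed.

### 1.2 Optimistic universal learning

We work in the framework of Hanneke [Han21]. An instance process is *learnable* if some rule, possibly tailored to the process, is consistent for all admissible responses. A rule is *optimistically universal* if it works under every learnable process. When such a rule exists, prior knowledge of the process is of no use for consistency.

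### 1.3 Related works in universal learning

Two conditions from [Han21] govern bounded losses: Sublinear Measurable Visits (SMV) and the stronger Continuous Sub-measure condition (CS). Blanchard [Bla22] proved that the nearest-neighbor variant 2C1NN learns noiseless responses under all SMV processes. Hanneke [Han22] learned arbitrary responses under CS.

For unbounded losses, Blanchard, Cosson and Hanneke [BCH22] showed that only processes visiting finitely many points are learnable. They asked whether a finite empirical moment restores all of SMV in the noiseless case. For unbounded metric losses with i.i.d. data, see [TK22, THK26].

The closest work is that of Blanchard and Jaillet [BJ23]. They answered the question of [BCH22] with a counterexample, and then adopted the stronger assumption of *empirical integrability*. Under it, they found that the learnable class is SMV or CS, according to whether the value space locally allows finite-time mean estimation (F-TiME). In both cases they obtained an optimistically universal rule. The learnable class under the original moment condition does not seem to have been studied.

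Optimistically universal rules are known not to exist for inductive learning [Han21] and for contextual bandits with adversarial rewards [BHJ23]. Feedback is limited in both settings, whereas our learner observes every response. Our negative result shares its diagonal structure with [BHJ23], which also uses a condition involving a process-dependent rate. We borrow from [BHJ22] the idea that SMV becomes CS once duplicate instances are removed.

### 1.4 Related works in learning with experts

Our rules aggregate predictors by exponential weights [CL06]. In unconstrained online learning, a learner with small regret against zero can only increase its predictions gradually [SM12]; see [JC23] for unbounded losses. Lemma 5.2 is an elementary form of this trade-off. We also use the conversion from mistake bounds to regret bounds of [BPS09, HMRST23, RST23].

### 1.5 Contributions

We characterize the learnable processes for adversarial responses with a finite empirical moment. When F-TiME fails, the answer is a weighted form of CS. When F-TiME holds, the corresponding weighted form of SMV is necessary but not sufficient. One also needs the largest values of every competitive predictor to be negligible, at a rate common to all predictors.

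Knowing this rate is enough to learn, and we show that no rule can adapt to it. Thus optimistic universality fails for real-valued least squares, already for deterministic sequences on a countable instance space.

On the positive side, we remove empirical integrability for all stationary instance processes, and show that the remaining growth condition is sharp. We also determine the exact learnable class in the noiseless problem of [BCH22].

### 1.6 Organization of the paper

Sections 2 and 3 contain the definitions and main results. Section 4 constructs the learning rules, and Section 5 gives the matching necessary conditions. Section 6 rules out optimistic universality. Section 7 treats stationary instances and noiseless responses, and Section 8 lists open directions. Complete proofs are in the appendices.

## 2 Formal setup

### 2.1 Instance and value spaces

The instance space $\mathcal X$ is a separable metric space with its Borel $\sigma$-algebra. The value space $\mathcal Y\neq\{0\}$ is a real separable Banach space with closed unit ball $\mathbb B$. We fix $\alpha>1$ and write $\ell(y,y')=\|y-y'\|^\alpha$ and $\ell(y)=\|y\|^\alpha$. For each $\epsilon>0$ there is a constant $c_\epsilon$ such that
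$$\ell(a,y)\le(1+\epsilon)\ell(a',y)+c_\epsilon\ell(a,a')\qquad\text{for all }a,a',y\in\mathcal Y.\tag{1}$$

**Property F-TiME** [BJ23]. *For every $\eta>0$, there are a horizon $N$ and a possibly randomized $\mathbb B$-valued online rule $g$ such that, for all $y_1,\dots,y_N,u\in\mathbb B$,*
$$\mathbb E\sum_{t\le N}\big(\ell(g_t(y_{<t}),y_t)-\ell(u,y_t)\big)\le\eta N.$$

F-TiME holds in finite dimension [BJ23], and in Hilbert spaces by online gradient descent. It fails in $c_0$. Indeed, on $y_t=\sigma_te_t$ with independent uniform signs, every rule has expected loss at least $1$ per round, while $u=\frac12\sum_{t\le N}\sigma_te_t$ has loss $2^{-\alpha}$.

### 2.2 Adversarial responses with a finite empirical moment

Let $\mathbb X=(X_t)_{t\ge1}$ be a stochastic process on $\mathcal X$. A learning rule computes $\hat Y_t$ measurably from $X_{\le t}$, $Y_{<t}$ and independent private randomness. As in [BJ23], the responses may depend arbitrarily on $\mathbb X$ and on the learner's past randomness.

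**Definition 2.1.** The responses have a *finite empirical moment* if, almost surely,
$$\bar Y:=\sup_T\frac1T\sum_{t\le T}\ell(Y_t)<\infty.$$

Empirical integrability is the stronger requirement that $\lim_{M\to\infty}\limsup_T\frac1T\sum_{t\le T}\ell(Y_t)\mathbf 1_{\ell(Y_t)\ge M}=0$ almost surely.

### 2.3 Universal consistency

The *regret* against a measurable $f:\mathcal X\to\mathcal Y$ at time $T$ is
$$R_T(f)=\sum_{t\le T}\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big).$$

**Definition 2.2.** A rule is *universally consistent* under $\mathbb X$ if $\limsup_T R_T(f)/T\le0$ almost surely, for every measurable $f$ and all adversarial responses with a finite empirical moment. We write SOLAR-M for the set of processes admitting such a rule. A rule is *optimistically universal* if it is universally consistent under every process in SOLAR-M.

Our rules are deterministic. Our lower bounds apply to randomized rules and use responses that are deterministic functions of $\mathbb X$.

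## 3 Main results

Recall that $\mathbb X\in\mathrm{SMV}$ if, for every countable measurable partition, it almost surely visits $o(T)$ cells by time $T$. It belongs to CS if $\mathbb E\limsup_T\frac1T\sum_{t\le T}\mathbf 1_{B_k}(X_t)\to0$ whenever $B_k\downarrow\emptyset$.

A *weight* is a measurable function $w:\mathcal X\to[0,\infty)$. The main example is the size $\ell(f)$ of a predictor $f$. Put
$$A_Tw=\frac1T\sum_{t\le T}w(X_t),\qquad \mathcal T(w,C)=\{T:A_Tw\le C\},\qquad I_T=\{t:T/2<t\le T\}.$$
A predictor is only competitive at times when its average size is bounded, so our conditions only concern the times in $\mathcal T(w,C)$. A limit superior over a finite set of times is taken to be $0$.

**Condition CWS (Continuous Weighted Sub-measure).** *Let $W_Tw=\frac1T\sum_{t\in I_T}w(X_t)$. For every weight $w$, every $C$ and all measurable $B_k\downarrow\emptyset$,*
$$\lim_{k\to\infty}\ \limsup_{T\in\mathcal T(w,C)}W_T(w\mathbf 1_{B_k})=0\quad(a.s.).\tag{2}$$

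A *weighted partition* is a countable measurable partition together with a weight $w$ that is constant on each cell. Let $V_Tw$ be $1/T$ times the sum of the weights of the cells visited during $I_T$, each counted once.

**Condition SWV (Sublinear Weighted Visits).** *For every weighted partition $w$ and every $C$,*
$$\limsup_{T\in\mathcal T(w,C)}V_Tw=0\quad(a.s.).\tag{3}$$

Let $P_T^mw=\frac1T\max\{\sum_{t\in S}w(X_t):S\subset I_T,\ |S|\le m\}$. A *rate* is a nondecreasing sequence of positive integers tending to infinity.

**Condition SP (Small Peaks).** *There is a deterministic rate $(m_T)$ such that, for every weight $w$ and every $C$,*
$$\limsup_{T\in\mathcal T(w,C)}P_T^{m_T}w=0\quad(a.s.).\tag{4}$$

We begin with the value spaces satisfying F-TiME, which include $\mathbb R$.

**Theorem 3.1.** *If F-TiME holds, then $\text{SOLAR-M}=\mathrm{SWV}\cap\mathrm{SP}$. The learning rule depends on the process only through a rate for which (4) holds.*

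**Theorem 3.2.** *If F-TiME holds and $\mathcal X$ is infinite, there is no optimistically universal rule. More precisely, for every rule there are a deterministic $\mathbb X\in\text{SOLAR-M}$, deterministic responses with $\limsup_T\frac1T\sum_{t\le T}\ell(Y_t)\le1$, and a measurable $f$ such that $\limsup_TR_T(f)/T>0$ with positive probability.*

For the remaining value spaces, the learnable class is smaller and one rule covers all of it.

**Theorem 3.3.** *If F-TiME fails, then $\text{SOLAR-M}=\mathrm{CWS}$ and an optimistically universal rule exists.*

The next two results do not depend on F-TiME.

**Theorem 3.4.** *One rule is universally consistent under every stationary instance process. Conversely, let $\mathbb X$ be i.i.d. with a law that is not finitely supported, and let $\psi(T)/T\to\infty$. Then no rule is consistent under $\mathbb X$ for all responses satisfying $\sum_{t\le T}\ell(Y_t)=O(\psi(T))$.*

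Let $\mathrm{SWV}_0$ be the class of processes for which $V_Tw\to0$ almost surely, for every weighted partition such that $\sup_TA_Tw<\infty$ almost surely.

**Theorem 3.5.** *For noiseless responses $Y_t=f^*(X_t)$ with a finite empirical moment, the learnable class is $\mathrm{SWV}_0$, and 2C1NN is optimistically universal.*

| Responses | F-TiME holds | F-TiME fails | Optimistically universal rule |
|---|---|---|---|
| Empirically integrable, noiseless [BJ23] | SMV | SMV | Yes |
| Empirically integrable, adversarial [BJ23] | SMV | CS | Yes |
| Finite moment, noiseless **[this paper]** | $\mathrm{SWV}_0$ | $\mathrm{SWV}_0$ | Yes |
| Finite moment, adversarial **[this paper]** | $\mathrm{SWV}\cap\mathrm{SP}$ | CWS | Exactly when F-TiME fails |

*Table 1: Learnable processes on an infinite instance space.*

For infinite $\mathcal X$, we have $\mathrm{CWS}\subsetneq\mathrm{SWV}\cap\mathrm{SP}\subsetneq\mathrm{SWV}_0\subsetneq\mathrm{SMV}$. The first inclusion is strict by Proposition 4.4 and Theorem 3.2, the second by Example 6.2, and the third by [BJ23, Theorem 7.1]. In particular, adversarial responses reduce the learnable class even for $\mathcal Y=\mathbb R$.

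## 4 Learning rules for responses with a finite empirical moment

### 4.1 Approximation and aggregation

Let $D_Tw=\frac1T\sum_{x\in\{X_t:\,t\in I_T\}}w(x)$, in which each distinct instance counts once. For $F\in\{W,D\}$, we say that $F$ is *continuous at $w$* if (2) holds with $F$ in place of $W$, for all $C$ and all $B_k\downarrow\emptyset$.

**Lemma 4.1.** *If every weighted partition $w'\le w+1$ satisfies (3) for all $C$, then $D$ is continuous at $w$.*

The next lemma adapts the countable dense family of [Han21].

**Lemma 4.2.** *There is a sequence $(f^i)$ of measurable functions of finite range, depending only on $\mathcal X$ and $\mathcal Y$, with the following property. If $F\in\{W,D\}$ is continuous at every weight, then for every measurable $f$ and every $C$,*
$$\inf_i\ \limsup_{T\in\mathcal T(\ell(f),C)}F_T\big(\ell(f,f^i)\big)=0\quad(a.s.).$$

Our rules predict $0$ in the first round and restart in each *epoch* $J_n=(2^{n-1},2^n]$. For $T\in J_n$, let $J(T)=(2^{n-1},T]$, a subset of $I_T$.

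**Lemma 4.3.** *Let $0<b_n=o(2^n)$. Let $(e^i)_{i\ge1}$ be deterministic online rules with $\ell(e_t^i)\le b_n$ for $t\in J_n$. There is a deterministic rule such that, whenever $\bar Y<\infty$, for every $i$,*
$$\sum_{t\in J(T)}\ell(\hat Y_t,Y_t)\le(1+o(1))\sum_{t\in J(T)}\ell(e^i_t,Y_t)+o(T).$$

### 4.2 A single rule for CWS processes

**Algorithm 1.** In epoch $n$, expert $i$ predicts $f^i(X_t)$ if $\sup_x\ell(f^i(x))\le n$, and $0$ otherwise. Aggregate the experts by Lemma 4.3 with $b_n=n$.

**Proposition 4.4.** *Algorithm 1 is universally consistent under every CWS process.*

### 4.3 A rule for value spaces satisfying F-TiME

Beyond CWS, frequently repeated instances are learned individually. The size of the best prediction at such an instance is unknown, so we need a scale-free form of F-TiME.

**Lemma 4.5.** *Suppose that F-TiME holds. For every $\epsilon\in(0,1]$ there is an integer $N(\epsilon)$ with the following property. For each $b>0$, some deterministic rule with $\ell(\hat y_t)\le2^\alpha b$ satisfies*
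$$\sum_{t\le k}\big(\ell(\hat y_t,y_t)-\ell(u,y_t)\big)\le\epsilon\Big(\sum_{t\le k}\ell(y_t)+N(\epsilon)\ell(u)\Big)$$
*for all $k\le N(\epsilon)$, all $y_1,\dots,y_k\in\mathcal Y$ and all $u$ with $\ell(u)\le b$.*

Decreasing a rate preserves (4), so we may assume $m_T\le T$.

**Algorithm 2** (input: a rate $(m_T)$). Put $b_n=2^n/\sqrt{m_{2^{n-1}}}$. For $q,i\ge1$, expert $(q,i)$ treats each instance $x$ as follows during epoch $n$.

1. On the first $N(1/q)$ visits to $x$ in the epoch, it predicts $f^i(x)$ if $\sup\ell(f^i)\le b_n$, and $0$ otherwise.
2. It groups the later visits to $x$ into consecutive blocks of $N(1/q)$ visits. On each block, it runs a new copy of the rule of Lemma 4.5 with $\epsilon=1/q$ and $b=b_n$.

Aggregate the experts by Lemma 4.3 with the bounds $2^\alpha b_n$.

**Proposition 4.6.** *If F-TiME holds, Algorithm 2 is universally consistent under every SWV process that satisfies (4) with the given rate.*

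**Proof sketch.** By SP, the values of a competitive predictor that exceed $b_n$ can be replaced with zero. By SWV, the predictor is close to some $f^i$ on the first visits. Lemma 4.5 handles the later visits.

## 5 Characterization of learnable processes

The *gain* of a prediction $a$ on a response $y$ is $G(a,y)=\ell(y)-\ell(a,y)$. Regret is the total gain of the comparator minus that of the learner.

Except in Section 5.3, our lower bounds use responses and comparators on a line of $\mathcal Y$. A norm-one projection onto that line can only improve the predictions. We may therefore take $\mathcal Y=\mathbb R$ in these arguments.

### 5.1 Necessity of SWV

**Proposition 5.1.** $\text{SOLAR-M}\subset\mathrm{SWV}$.

**Proof sketch.** Give each cell a random sign, and reveal it in a single response that is $K$ times the comparator's value. The learner gains nothing on average. The comparator's gain grows like $K^{\alpha-1}$, while its cost on the other rounds stays bounded.

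### 5.2 Necessity of SP

Fix a rule, an instance sequence and the responses before $I_T$. An *$(m,L)$-probe at $T$* is a choice of nonnegative responses on $I_T$, at most $m$ of them nonzero, with $\sum_{t\in I_T}\ell(y_t)\le LT$. A *truncation* of the probe replaces all its entries from some round on with zero. The rule *exploits* the probe if, with probability at least $1/2$, its total gain on $I_T$ is at least $T/2$.

**Lemma 5.2.** *There is $\delta(m,L)\in(0,1)$ such that every exploited $(m,L)$-probe has a truncation on which, with probability at least $1/(2m)$, the total gain on $I_T$ is at most $-\delta(m,L)T$.*

**Proposition 5.3.** $\text{SOLAR-M}\subset\mathrm{SP}$.

**Proof sketch.** For fixed $m$, a rule that competes with zero must stop exploiting probes after finitely many truncations. The time this takes defines a rate. A weight violating (4) for that rate supplies probes on which a fixed predictor gains and the rule does not.

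### 5.3 Value spaces that do not satisfy F-TiME

**Lemma 5.4.** *Suppose that F-TiME fails. For every $\Gamma>0$ there is $R$ with the following property. For every $N$ and every deterministic $\mathcal Y$-valued rule $g$, there are $u\in\mathbb B$ and $y_1,\dots,y_N$ of norm at most $R$ such that*
$$\ell(g_t(y_{<t}),y_t)\ge\ell(u,y_t)+\Gamma\qquad\text{for every }t\le N.$$

**Proposition 5.5.** *If F-TiME fails, then $\text{SOLAR-M}\subset\mathrm{CWS}$.*

Propositions 4.6, 5.1 and 5.3 prove Theorem 3.1. Propositions 4.4 and 5.5 prove Theorem 3.3.

## 6 Negative result for optimistic universality

The sequences used for Theorem 3.2 are learnable by the following criterion.

**Lemma 6.1.** *Let $\mathbb X$ be a deterministic sequence with distinct values $x_0,x_1,\dots$. Suppose that $x_k$ first appears at time $t_k$ and has lower asymptotic frequency $p_k>0$. If $\inf_kt_kp_k>0$, then $\mathbb X\in\mathrm{SWV}$. If $t_kp_k\to\infty$, then $\mathbb X\in\mathrm{SWV}\cap\mathrm{SP}$.*

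Fix distinct points $x_0,x_1,\dots$, and put $T_0=0$ and $T_k=2^{5k^2}$ for $k\ge1$. Given integers $1\le r_k\le4^{k+1}$ and $0\le d_k\le k$, let $p_k=2^{d_k}/T_k$. We define a sequence $\mathbb X(r,d)$ on each *stage* $(T_{k-1},T_k]$ as follows.

- In the last $r_k$ rounds, called the *burst*, the instance is $x_k$.
- In any other round $t$, the instance is $x_i$ if $1\le i<k$ and $t$ is an odd multiple of $1/(2p_i)$. If there is no such $i$, it is $x_0$.

The numbers $1/(2p_i)$ are distinct powers of two, all at least $8$, and the bursts have density zero. Hence $x_k$ has frequency $p_k$ for $k\ge1$, and $x_0$ has lower frequency at least $1/2$. Each burst lies in $I_{T_k}$, so
$$t_kp_k\ge2^{d_k-1}.\tag{5}$$

**Proof sketch of Theorem 3.2.** We offer a probe during each burst. If the rule would exploit it, we truncate it and choose $d_k$ large. Otherwise, we play it in full and choose $d_k$ just small enough that a fixed predictor can afford a large value at $x_k$. In both cases $d_k\to\infty$, so the sequence is learnable. The rule loses either to zero or to that predictor.

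The same family shows that SP is not redundant, and that repeating instances can destroy learnability.

**Example 6.2.** Let $d_k=0$ for all $k$. If $r_k=1$, then $\mathbb X(r,d)\in\mathrm{CWS}$. If $r_k=k$, then $\mathbb X(r,d)\in\mathrm{SWV}\setminus\mathrm{SP}$.

## 7 Stationary instances and noiseless responses

Let $\mathbb X$ be stationary, with invariant $\sigma$-algebra $\mathcal I$. Birkhoff's theorem gives $A_Tw\to\mathbb E[w(X_1)\mid\mathcal I]\in[0,\infty]$ almost surely. Where the limit is infinite, $\mathcal T(w,C)$ is finite. Where it is finite,
$$\limsup_TW_T(w\mathbf 1_{B_k})\le\mathbb E[(w\mathbf 1_{B_k})(X_1)\mid\mathcal I]\longrightarrow0$$
by conditional dominated convergence. Thus $\mathbb X\in\mathrm{CWS}$, and Proposition 4.4 proves the first part of Theorem 3.4. The second part follows the argument for Proposition 5.1 with a slowly increasing factor $K$.

For noiseless responses, an instance can only cause an error on its first visit. This is why Theorem 3.5 needs no condition on peaks. Its proof combines Lemma 4.1 with the truncation argument for 2C1NN from [BJ23].

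## 8 Open research directions

Our necessary conditions use $\alpha>1$ to make the comparator's gain dominate its cost. Sections 4 and 6 do not use the strict inequality, so the learning rules and Theorem 3.2 remain valid for $\alpha=1$. We do not know the exact learnable class in that case.

It would also be interesting to characterize learnability for general metric value spaces, whose geometry may change from one scale to the next.

## References

- [BCH22] M. Blanchard, R. Cosson and S. Hanneke. Universal online learning with unbounded losses: memory is all you need. ALT, 2022.
- [BHJ22] M. Blanchard, S. Hanneke and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.
- [BHJ23] M. Blanchard, S. Hanneke and P. Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186.
- [BJ23] M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 2023.
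- [Bla22] M. Blanchard. Universal online learning: an optimistically universal learning rule. COLT, 2022.
- [BPS09] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- [CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- [Han21] S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *JMLR*, 2021.
- [Han22] S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. ALT, 2022.
- [HMRST23] S. Hanneke, S. Moran, V. Raman, U. Subedi and A. Tewari. Multiclass online learning and uniform convergence. COLT, 2023.
- [JC23] A. Jacobsen and A. Cutkosky. Unconstrained online learning with unbounded losses. ICML, 2023.
- [RST23] V. Raman, U. Subedi and A. Tewari. A combinatorial characterization of supervised online learnability. arXiv:2307.03816.
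- [SM12] M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.
- [THK26] D. Tsir Cohen, S. Hanneke and A. Kontorovich. Realizable Bayes-consistency for general metric losses. arXiv:2605.03823.
- [TK22] D. Tsir Cohen and A. Kontorovich. Metric-valued regression. arXiv:2202.03045.

## A Proofs of Section 4

We start with two auxiliary lemmas. The first adapts a construction from [Han21, BJ23].

**Lemma A.1.** *Suppose that $F\in\{W,D\}$ is not continuous at $w$. Then there are $C,\epsilon>0$, disjoint measurable sets $H_j$, integers $1=s_0<s_1<\cdots$, and events $E_j$ and times $\tau_j\in(2js_{j-1},s_j]$ determined by $\mathbb X$, such that $\mathbb P(E_j)\ge\epsilon$ and, on $E_j$,*
$$A_{\tau_j}w\le C,\qquad F_{\tau_j}(w\mathbf 1_{H_j})>\epsilon.$$

*Proof.* Choose $C$, $B_k\downarrow\emptyset$ and $\epsilon$ such that the decreasing limit in (2), with $F$ in place of $W$, exceeds $\epsilon$ on an event $E$ of probability at least $2\epsilon$.

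Put $k_1=1$, and suppose that $k_j$ and $s_{j-1}$ are defined. On $E$, there is a least $T>2js_{j-1}$ in $\mathcal T(w,C)$ with $F_T(w\mathbf 1_{B_{k_j}})>\epsilon$. There is then a least $k$ such that $B_k$ contains none of $X_1,\dots,X_T$. Choose deterministic $s_j$ and $k_{j+1}>k_j$ such that $E_j=E\cap\{T\le s_j,\ k\le k_{j+1}\}$ has probability at least $\epsilon$. Take $H_j=B_{k_j}\setminus B_{k_{j+1}}$, with $\tau_j=T$ on $E_j$ and $\tau_j=s_j$ elsewhere. ∎

**Lemma A.2.** *Fix a realization with $\bar Y<\infty$. Suppose that for every integer $C$,*
$$\limsup_{T\in\mathcal T(\ell(f),C)}\frac1T\sum_{t\in J(T)}\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big)\le0,\tag{6}$$
*and that the same holds with the zero function in place of $f$. Then $\limsup_TR_T(f)/T\le0$.*

*Proof.* Summing (6) for the zero function over epochs shows that the learner's total loss is at most $(\bar Y+1)T$ for large $T$.

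Let $w=\ell(f)$ and fix an integer $C\ge2^\alpha(\bar Y+1)$. Since $\ell(f(X_t),Y_t)\ge2^{1-\alpha}w(X_t)-\ell(Y_t)$, the regret is negative at all large $T\notin\mathcal T(w,C)$.

Now fix $q$ and let $T\in\mathcal T(w,C)\cap J_n$. The times $2^{n-1},\dots,2^{n-q}$ belong to $\mathcal T(w,2^qC)$. By (6), the regret on $(2^{n-q-1},T]$ is at most $o(T)$. For large $T$, the learner's loss on the earlier rounds is at most $(\bar Y+1)2^{-q}T$. Let $q\to\infty$. ∎

### A.1 Proof of Lemma 4.1

Suppose that $D$ is not continuous at $w$, and apply Lemma A.1. Choose $\rho_j>0$ such that, with probability at least $1-\epsilon/2$, distinct points among $X_1,\dots,X_{s_j}$ are more than $\rho_j$ apart.

By separability, $H_j$ can be split into countably many measurable cells of diameter at most $\rho_j$ on which $\lceil w\rceil$ is constant. Give these cells the weight $w'=\lceil w\rceil$, and give the complement of $\bigcup_jH_j$ weight zero. For each $j$, with probability at least $\epsilon/2$, we have $A_{\tau_j}w'\le C+1$ and $V_{\tau_j}w'>\epsilon$. With probability at least $\epsilon/2$ this happens infinitely often, contradicting (3). ∎

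### A.2 Proof of Lemma 4.2

Let $\mathcal A$ be a countable algebra generating the Borel sets, and let $y^0=0,y^1,\dots$ be dense in $\mathcal Y$. Let $(f^i)$ enumerate the functions with finitely many values, all among the $y^j$, whose level sets lie in $\mathcal A$.

The set function $\kappa(B)=\mathbb E\limsup_TF_T\mathbf 1_B$ is monotone and subadditive. Continuity at the weight $1$ gives $\kappa(B_k)\to0$ whenever $B_k\downarrow\emptyset$. Hence the sets $B$ with $\inf_{B'\in\mathcal A}\kappa(B\triangle B')=0$ form an algebra closed under increasing unions, and include all Borel sets.

Let $h$ be a Borel function with finitely many values, all among the $y^j$. Approximating its level sets gives $\inf_i\mathbb E\limsup_TF_T(\ell(h,f^i))=0$. Therefore
$$\inf_i\limsup_TF_T(\ell(h,f^i))=0\quad(a.s.).\tag{7}$$

For $q\ge1$, the sets $B_{q,k}=\{x:\ell(f(x),y^j)>1/q\text{ for all }j\le k\}$ decrease to $\emptyset$ as $k\to\infty$. Let $h_{q,k}$ vanish on $B_{q,k}$, and elsewhere equal the first $y^j$ with $\ell(f(x),y^j)\le1/q$. Then
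$$F_T(\ell(f,h_{q,k}))\le1/q+F_T(\ell(f)\mathbf 1_{B_{q,k}}).$$
The result follows from continuity at $\ell(f)$, from (7) for the countably many $h_{q,k}$, and from (1). ∎

### A.3 Proof of Lemma 4.3

Put $\beta_n=b_n/2^n$, $M_n=\lceil1/\beta_n\rceil$ and $\eta_n=2^{-n}\beta_n^{-1/(2\alpha)}$. In epoch $n$, give each expert $i\le M_n$ a probability $\pi_t^i$ proportional to $\exp(-\eta_n\sum_{s\in J_n,\,s<t}\ell(e_s^i,Y_s))$. Predict $\sum_i\pi_t^ie_t^i$.

Let $z_t^i=\ell(e_t^i,Y_t)-\min_{j\le M_n}\ell(e_t^j,Y_t)$. Since $\ell(Y_t)\le\bar Y2^n$ in epoch $n$,
$$0\le z_t^i\le2\alpha b_n^{1/\alpha}\big(\|Y_t\|+b_n^{1/\alpha}\big)^{\alpha-1}=O(2^n\beta_n^{1/\alpha}).$$
Thus $\eta_nz_t^i\le\theta_n$ for some $\theta_n\to0$. On $[0,\theta_n]$ we have $e^{-x}\le1-(1-\theta_n)x$. For $i\le M_n$, telescoping gives
$$-\ln M_n-\eta_n\sum_{t\in J(T)}z_t^i\le\sum_{t\in J(T)}\ln\sum_j\pi_t^je^{-\eta_nz_t^j}\le-(1-\theta_n)\eta_n\sum_{t\in J(T)}\sum_j\pi_t^jz_t^j.$$
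Adding back the nonnegative minima and using convexity, we obtain for large $n$
$$(1-\theta_n)\sum_{t\in J(T)}\ell(\hat Y_t,Y_t)\le\sum_{t\in J(T)}\ell(e_t^i,Y_t)+\frac{\ln M_n}{\eta_n}.$$
Finally, $M_n\to\infty$ and $(\ln M_n)/\eta_n=o(2^n)$. ∎

### A.4 Proof of Proposition 4.4

Fix $f$ and $C$. For $T\in\mathcal T(\ell(f),C)$, the total loss of $f$ is at most $C'T$, where $C'=2^{\alpha-1}(C+\bar Y)$. By Lemma 4.3 and (1), for all $i$ and $\epsilon$, the left side of (6) is at most
$$\epsilon C'+c_\epsilon\limsup_{T\in\mathcal T(\ell(f),C)}W_T(\ell(f,f^i)).$$
Take the infimum over $i$ using Lemma 4.2, and let $\epsilon\to0$. Lemma A.2 concludes the proof. ∎

### A.5 Proof of Lemma 4.5

**Step 1: known scale.** Fix $\gamma\in(0,1)$. For arbitrarily large $N$, we construct a rule with $\|\hat y_t\|\le2$ such that, for all $k\le N$, all responses and all $u\in\mathbb B$,
$$\sum_{t\le k}\big(\ell(\hat y_t,y_t)-\ell(u,y_t)\big)\le\gamma N+\gamma\sum_{t\le k}\ell(y_t).\tag{8}$$

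Choose $R\ge2$ with $(r+2)^\alpha-(r-1)^\alpha\le\gamma r^\alpha$ for all $r\ge R$, and an integer $Q>(R+1)^\alpha+3$. Rescale an F-TiME rule, replace its predictions with their means, and restart it periodically. For arbitrarily large $N$, this gives a deterministic rule $g$ on $R\mathbb B$ with regret at most $\gamma N$ over $QN$ rounds. The same bound holds on every prefix, because a prefix can be completed with copies of the comparator.

Before each real round, feed $g$ the fictitious response $0$ until its prediction has norm at most $2$. Output that prediction, and pass the real response to $g$ only if its norm is at most $R$.

Against any $u\in\mathbb B$, a fictitious round adds at least $2^\alpha-1\ge1$ to the regret of $g$. A real round passed to $g$ adds at least $-(R+1)^\alpha$. There are therefore at most $\gamma N+(R+1)^\alpha N$ fictitious rounds, and the horizon $QN$ is never reached. The regret on the real rounds passed to $g$ is at most $\gamma N$. Each other real round contributes at most $\gamma\ell(y_t)$. This proves (8).

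**Step 2: unknown scale.** Put $K=4/\epsilon$ and $\gamma=\epsilon/(2K+2)$. Take $N=N(\epsilon)\ge2c_\gamma/\epsilon$ from Step 1, and write $\Sigma_t=\sum_{s<t}\ell(y_s)$. Let $\lambda_t$ be the largest element of $\{b,b/2,b/4,\dots\}\cup\{0\}$ that does not exceed $K\Sigma_t/N$. It is nondecreasing in $t$.

On each maximal interval where $\lambda_t=\lambda$ is constant, restart the rule of Step 1, scaled by $\lambda^{1/\alpha}$. If $\lambda=0$, predict $0$. Compare with $u$ on the intervals where $\lambda\ge\ell(u)$, and with $0$ on the others. The distinct values of $\lambda$ sum to at most $2K\Sigma_{k+1}/N$. By (8), the total regret against these comparators is at most $\gamma(2K+1)\Sigma_{k+1}$.

It remains to bound the cost of using $0$ in place of $u$. Let $t^*\le k$ be the last round with $\lambda_{t^*}<\ell(u)$, if there is one. Then $\lambda_{t^*}<b$, so $K\Sigma_{t^*}/N\le2\lambda_{t^*}$. The rounds before $t^*$ therefore cost at most $\Sigma_{t^*}\le2N\ell(u)/K$. By (1), round $t^*$ costs at most $\gamma\ell(y_{t^*})+c_\gamma\ell(u)$. The three bounds sum to at most $\epsilon(\Sigma_{k+1}+N\ell(u))$. ∎

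### A.6 Proof of Proposition 4.6

Fix $f$, $w=\ell(f)$, $C$ and an expert $(q,i)$. Write $N=N(1/q)$, and let $T\in\mathcal T(w,C)\cap J_n$ be large. Since $b_n\to\infty$, the expert predicts $f^i$ on the first visits.

Let $a_t=f^i(X_t)$ on the first $N$ visits to $X_t$ in the epoch, and $a_t=f(X_t)\mathbf 1_{w(X_t)\le b_n}$ on the later visits. At most $CT/b_n\le C\sqrt{m_T}\le m_T$ rounds of $J(T)$ have $w(X_t)>b_n$. Hence
$$\frac1T\sum_{t\in J(T)}\ell(a_t,f(X_t))\le N\,D_T(\ell(f,f^i))+P_T^{m_T}w.$$

An instance visited $v$ times in $J(T)$ starts at most $v/N$ blocks, since its first $N$ visits belong to none. By Lemma 4.5, the expert's loss on $J(T)$ exceeds that of $(a_t)$ by at most $(\bar Y+C)T/q$.

Using (1), (4) and Lemma 4.3, the left side of (6) is at most
$$\frac{(2^{\alpha-1}+1)(\bar Y+C)}q+c_{1/q}N\limsup_{T\in\mathcal T(w,C)}D_T(\ell(f,f^i)).$$
By Lemmas 4.1 and 4.2, the infimum over $i$ of the second term is almost surely zero. Let $q\to\infty$ and apply Lemma A.2. ∎

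## B Proofs of Section 5

We use three elementary facts.

First, $G(a,y)\le\ell(y)$. For real $a,y$, we also have
$$\begin{aligned}
G(a,y)&\le\alpha|y|^{\alpha-1}|a|,\\
G(a,y)&\ge-\ell(a)&&\text{if }ay\ge0,\\
G(a,y)&\ge K^{\alpha-1}\ell(a)&&\text{if }ay\ge0\text{ and }|y|\ge K|a|\text{ with }K\ge1.
\end{aligned}\tag{9}$$

Second, suppose that the responses vanish outside windows $I_{\tau_j}$ with $\tau_j\ge2\tau_{j-1}$, and that $\sum_{t\in I_{\tau_j}}\ell(Y_t)\le L\tau_j$. Then $\bar Y\le4L$. Up to a finite prefix, all responses in Appendices B and C have this form, so they have a finite empirical moment.

Third, if each event in a sequence has probability at least $c$, then infinitely many of them occur with probability at least $c$. We often apply this conditionally on $\mathbb X$.

### B.1 Proof of Proposition 5.1

Suppose that (3) fails, and fix a rule. There are a weighted partition $w$, a constant $C$, $\epsilon\in(0,1)$ and an event $E$ of positive probability on which infinitely many $T\in\mathcal T(w,C)$ satisfy $V_Tw>\epsilon$. Choose $K\ge1$ with $K^{\alpha-1}\epsilon/2\ge C+3$.

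On $E$, put $\tau_0=0$ and let $\tau_j$ be the least such time with
$$\tau_j\ge2\tau_{j-1},\qquad K^\alpha\sum_{t\le\tau_{j-1}}w(X_t)\le\epsilon\tau_j/2.$$
Let $S_j$ consist of the first visits during $I_{\tau_j}$ to the cells not visited by time $\tau_{j-1}$. Then $\sum_{t\in S_j}w(X_t)\ge\epsilon\tau_j/2$.

Draw independent uniform signs $\sigma_k$, and let $f_\sigma=\sigma_kw^{1/\alpha}$ on cell $k$. On $E$, put $Y_t=Kf_\sigma(X_t)$ for $t\in\bigcup_jS_j$. All other responses are zero. By (9), the gain of $f_\sigma$ up to time $\tau_j$ is at least $(K^{\alpha-1}\epsilon/2-C)\tau_j\ge3\tau_j$.

The learner gains at most $\tau_j$ on the rounds up to $\tau_j$ outside $S_j$. On $S_j$, clip its predictions to $[-|Y_t|,|Y_t|]$, which can only increase the gain, and call the resulting gain $Z_j$. Each sign affects at most one response, so it is independent of the clipped prediction in that round. Convexity gives $\mathbb E[Z_j\mid\mathbb X]\le0$.

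Since $Z_j\ge-(2K)^\alpha C\tau_j$, Markov's inequality gives, on $E$,
$$\mathbb P(Z_j\le\tau_j\mid\mathbb X)\ge\frac1{1+(2K)^\alpha C}.$$
Thus $R_{\tau_j}(f_\sigma)\ge\tau_j$ infinitely often with positive probability. By Fubini's theorem, this remains true for some deterministic $\sigma$. ∎

### B.2 Proof of Lemma 5.2

Let $\varphi_\delta(z)=z+\alpha L^{1-1/\alpha}(z+\delta)^{1/\alpha}$ for $z\ge-\delta$. This function is increasing and satisfies $\varphi_\delta(z)\ge z$. Its $m$-th iterate at $0$ tends to $0$ with $\delta$. Choose $\delta\in(0,1)$ so that this iterate is less than $1/2$.

Let $y_1,\dots,y_k$ be the nonzero entries of the probe, and $a_1,\dots,a_k$ the corresponding predictions. Put $z_j=\frac1T\sum_{i\le j}G(a_i,y_i)$. Zero responses give nonpositive gains, so $z_k\ge1/2$ with probability at least $1/2$.

If $\ell(a_j)/T<z_{j-1}+\delta$ for all $j$, then (9) gives $z_j\le\varphi_\delta(z_{j-1})$ for all $j$, and hence $z_k<1/2$. There is therefore a deterministic $j$ such that $\ell(a_j)/T\ge z_{j-1}+\delta$ with probability at least $1/(2m)$.

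Truncate the probe from its $j$-th nonzero entry on. The predictions $a_1,\dots,a_j$ are unchanged. On the same event, the total gain is at most $Tz_{j-1}-\ell(a_j)\le-\delta T$. ∎

### B.3 Proof of Proposition 5.3

Fix a rule that is universally consistent under $\mathbb X$.

A *history* $h$ is a finite sequence of nonnegative integer responses. Write $|h|$ for its length and $\ell(h)=\sum_t\ell(h_t)$. Given positive integers $m,L$, a time $T\ge1$ is *late* for $h$ if
$$T\ge2|h|\qquad\text{and}\qquad\ell(h)\le\delta(m,L)T/2.$$
To append a probe at a late time, we fill the gap with zeros, obtaining a history of length $T$. Exploitation is understood conditionally on $\mathbb X$. All probes below have integer entries. Each choice is the first valid one in a fixed countable enumeration, and is therefore measurable in $\mathbb X$.

**Step 1: the rule stops exploiting.** Fix $(h,m,L)$ and start from $h$. As long as some $(m,L)$-probe at a late time is exploited after the current history, append the truncation given by Lemma 5.2.

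Suppose that this continues forever on an event of positive probability. Use the resulting responses on that event, and zero responses elsewhere. At each of the appended times $T$, we have
$$R_T(0)\ge\delta(m,L)T-\delta(m,L)T/2$$
with conditional probability at least $1/(2m)$. This contradicts consistency.

The procedure thus almost surely stops, at a history $h'(h,m,L)$. Let $s(h,m,L)$ be its first late time. For every $T\ge s(h,m,L)$, no $(m,L)$-probe at $T$ is exploited after $h'(h,m,L)$.

**Step 2: a deterministic rate.** Enumerate the pairs $(h,L)$. Choose increasing integers $\theta_m$ such that, with probability at least $1-2^{-m}$, we have $s(h,m,L)\le\theta_m$ for the first $m$ pairs. Put $m_T=\max(\{1\}\cup\{m:\theta_m\le T\})$. By the Borel–Cantelli lemma, almost surely, for every $(h,L)$,
$$s(h,m_T,L)\le T\quad\text{for all large }T.\tag{10}$$

**Step 3: this rate satisfies (4).** Otherwise, there are $w,C,\epsilon$ and an event of positive probability on which infinitely many $T\in\mathcal T(w,C)$ satisfy $P_T^{m_T}w>\epsilon$. Put $f=w^{1/\alpha}$. Choose $K\ge1$ with $K^{\alpha-1}\epsilon\ge C+2$, and an integer $L\ge2^{\alpha-1}(K^\alpha C+1)$.

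Outside this event, use zero responses. On it, start from the empty history and repeat the following operation. Given the current history $h$, use (10) to choose one of these times with $T\ge s(h,m_T,L)$. Extend $h$ to $h'=h'(h,m_T,L)$. Then append the probe equal to $\lceil Kf(X_t)\rceil$ on a set attaining $P_T^{m_T}w$, and to zero elsewhere.

This is an $(m_T,L)$-probe, so it is not exploited. With conditional probability at least $1/2$, the learner's gain up to $T$ is at most $\ell(h')+T/2\le T$. By (9), the gain of $f$ is at least $(K^{\alpha-1}\epsilon-C)T\ge2T$.

All appended probes, including the truncated ones, share the same $L$, so $\bar Y\le4L$. Yet $R_T(f)\ge T$ infinitely often with positive probability, a contradiction. ∎

### B.4 Proof of Lemma 5.4

**Step 1: a gap in every round.** We claim that there is $\delta\in(0,1)$ such that, for every $N$ and every deterministic $\mathbb B$-valued rule $g$, some $z_1,\dots,z_N,u\in\mathbb B$ satisfy
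$$\|g_t(z_{<t})-z_t\|\ge\|u-z_t\|+2\delta\qquad\text{for all }t\le N.\tag{11}$$

Otherwise, for each $\delta$ some pair $(N,g)$ admits no such sequence. Fix a horizon $n$. For each $S\subset\{1,\dots,n\}$ with $|S|<N$, consider the expert that predicts with $g$ and updates it only on the rounds in $S$.

Given the responses and $u$, build $S$ by including each round in which the current prediction has the gap in (11). Fewer than $N$ rounds are included. The corresponding expert has regret at most $2^\alpha N+O_\alpha(\delta n)$. Exponential weights over at most $(n+1)^N$ experts adds $O_\alpha(\sqrt{nN\ln(n+1)})$ [CL06, Theorem 2.2]. Since $\delta$ is arbitrary, F-TiME would hold. This proves the claim.

**Step 2: amplification.** Choose $\Lambda\ge3$ with $\delta\Lambda^{\alpha-1}\ge\Gamma$, and put $R=\Lambda+2$. For $a\in\mathcal Y$ and $z\in\mathbb B$, define
$$\Psi(a,z)=\begin{cases}-\Lambda a/\|a\|&\text{if }\|a\|>1+\delta,\\ a+\Lambda(z-a)/\|z-a\|&\text{otherwise,}\end{cases}$$
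with $\Psi(z,z)=0$. Its norm is at most $R$.

Given a $\mathcal Y$-valued rule $g$, define a $\mathbb B$-valued rule on sequences $(z_t)$ as follows. It computes $a_t=g_t(y_{<t})$, predicts $a_t/\max(1,\|a_t\|)$, and then sets $y_t=\Psi(a_t,z_t)$. Apply (11) to this rule.

If $\|a_t\|>1+\delta$, then $\|u-y_t\|\le\Lambda+1\le\|a_t-y_t\|-\delta$. Otherwise, $\|a_t-z_t\|\ge\|u-z_t\|+\delta$ and $z_t$ lies on the segment $[a_t,y_t]$, so again $\|u-y_t\|\le\|a_t-y_t\|-\delta$. In both cases $d=\|a_t-y_t\|\ge\Lambda$. The losses differ by at least $d^\alpha-(d-\delta)^\alpha\ge\delta\Lambda^{\alpha-1}$. ∎

### B.5 Proof of Proposition 5.5

Let $\mathbb X\notin\mathrm{CWS}$ and fix a rule. Apply Lemma A.1 with $F=W$, and take $R$ from Lemma 5.4 with $\Gamma=(C+1)/\epsilon^2$. Put $v=w^{1/\alpha}$. On $E_j$, let $S_j=\{t\in I_{\tau_j}:X_t\in H_j,\ w(X_t)>0\}$. Outside $E_j$, let $S_j=\emptyset$. In both cases $S_j\subset(s_{j-1},s_j]$.

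We will choose deterministic $y_t\in R\mathbb B$ and $u_j\in\mathbb B$. The responses are $Y_t=v(X_t)y_t$ on $\bigcup_jS_j$, and zero otherwise. The comparator is $f=vu_j$ on $H_j$, and zero elsewhere.

Suppose that $y_t$ is fixed for $t\le s_{j-1}$. For $t\in(s_{j-1},s_j]$, put $\omega_t=\mathbf 1_{t\in S_j}w(X_t)/\tau_j$. Let $Z_t=\hat Y_t/v(X_t)$ if $t\in S_j$ and this vector has norm at most $2R$, and let $Z_t=0$ otherwise. On $S_j$, we have $\ell(\hat Y_t,Y_t)\ge w(X_t)\ell(Z_t,y_t)$.

The vector $a_t=\mathbb E[\omega_tZ_t]/\mathbb E[\omega_t]$, with $0/0=0$, is a measurable function of $y_{<t}$. Apply Lemma 5.4 to this deterministic rule to choose $u_j$ and the $y_t$ for $t\in(s_{j-1},s_j]$. Define
$$\Delta_j=\sum_{s_{j-1}<t\le s_j}\omega_t\big(\ell(Z_t,y_t)-\ell(u_j,y_t)\big).$$
Jensen's inequality gives $\mathbb E\Delta_j\ge\Gamma\,\mathbb E\sum_t\omega_t\ge\Gamma\epsilon^2=C+1$. Also $\Delta_j\le(3R)^\alpha C$. By the reverse Fatou lemma, $\limsup_j\Delta_j\ge C+1$ with positive probability.

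If $\Delta_j>0$, then $E_j$ holds. The earlier sets $S_i$ have total weight at most $2Cs_{j-1}\le C\tau_j/j$. The loss of $f$ on the rounds up to $\tau_j$ outside $S_j$ is thus at most $C\tau_j+(1+R)^\alpha C\tau_j/j$. Hence $R_{\tau_j}(f)/\tau_j\ge\Delta_j-C-o(1)$ on $E_j$, and the rule is not consistent. ∎

## C Proofs of Section 6

### C.1 Proof of Lemma 6.1

We may assume that $\mathcal T(w,C)$ is infinite. Fatou's lemma then gives $\sum_kp_kw(x_k)\le C$. For a weighted partition,
$$V_Tw\le\sum_kp_kw(x_k)\,\frac{\mathbf 1_{t_k\le T}}{p_kT}.$$
The last factor tends to zero for each $k$ and is at most $1/\inf_kt_kp_k$. Dominated convergence proves SWV.

If $t_kp_k\to\infty$, then $\gamma_T=\max_{k:\,t_k\le T}1/(p_kT)$ tends to zero. Since $w(x_k)\le C/p_k$, we have $P_T^mw\le Cm\gamma_T$. Any rate with $m_T\gamma_T\to0$ satisfies (4). ∎

### C.2 Proof of Theorem 3.2

Fix a rule. We construct $\mathbb X(r,d)$, the responses and a function $f$ stage by stage. We keep a counter $j$, initially $1$, which satisfies $j\le k$ at the start of stage $k$.

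In stage $k$, put $r_k=4^{j+1}$. This determines the instances up to time $T_k$, since they do not involve $d_k$. The responses outside the burst are zero. Consider the $(r_k,1)$-probe at $T_k$ that equals $v_k=(T_k/r_k)^{1/\alpha}$ throughout the burst.

- **(a)** If the rule exploits it, play the truncation from Lemma 5.2. Set $d_k=k$ and $f(x_k)=0$.
- **(b)** Otherwise, play the whole probe. Set $d_k=j$ and $f(x_k)=v_k$, and then increase $j$ by one.

Let $f$ vanish at all other points.

However often (b) occurs, $d_k\to\infty$. By (5), Lemma 6.1 and Proposition 4.6, the sequence belongs to SOLAR-M. The responses of stage $k$ have total size at most $T_k$, and those of the earlier stages have total size $o(T_k)$. Since $r_k=o(T_k)$, we obtain $\limsup_T\frac1T\sum_{t\le T}\ell(Y_t)\le1$.

**Case 1: (b) occurs finitely often.** Then $r_k$ is eventually a constant $m$. For all large $k$, with probability at least $1/(2m)$,
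$$R_{T_k}(0)\ge\delta(m,1)T_k-o(T_k).$$
The rule is not consistent against the zero function.

**Case 2: (b) occurs infinitely often.** Consider such a stage $k$. With probability at least $1/2$, the learner's gain up to $T_k$ is at most $T_k/2+o(T_k)$.

The function $f$ gains $T_k$ on the current burst, and a nonnegative amount on each earlier burst. Outside the bursts, a point $x_i$ with $1\le i<k$ is visited at most $p_iT_k$ times up to $T_k$. If stage $i$ was of type (b) with counter $j$, then
$$p_i\,\ell(f(x_i))=\frac{2^j}{T_i}\cdot\frac{T_i}{4^{j+1}}=2^{-j-2}.$$
Each value of the counter occurs in at most one stage of type (b), so these visits cost $f$ at most $T_k/4$ in total. Therefore $R_{T_k}(f)\ge T_k/4-o(T_k)$ with probability at least $1/2$. The rule is not consistent against $f$. ∎

### C.3 Proof of Example 6.2

If $r_k=1$, each $x_k$ with $k\ge1$ is visited at most $2p_kT$ times by time $T$. Hence $W_Th\le h(x_0)+2\sum_{k\ge1}p_kh(x_k)$ for every weight $h$. If $\mathcal T(w,C)$ is infinite, then $\sum_{k\ge1}p_kw(x_k)\le C$, and dominated convergence gives (2).

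If $r_k=k$, SWV follows from (5) and Lemma 6.1. Given a rate, choose $k_1<k_2<\cdots$ with $k_j\ge2^j$ and $m_{T_{k_j}/2}\ge2^j$. Let $w(x_{k_j})=2^{-j}T_{k_j}$, and let $w$ vanish elsewhere.

Write $k=k_j$, and let $T\in I_{T_k}$ be the time of the $2^j$-th visit to $x_k$. Then $P_T^{m_T}w\ge1$. The current burst contributes $T_k$ to $TA_Tw$. The visits outside bursts contribute at most $T_k\sum_{i\ge1}2^{-i}=T_k$, and the earlier bursts at most $\sum_{i<k}iT_i\le T_k$. Thus $A_Tw\le6$, and (4) fails. ∎

## D Proofs of Section 7

### D.1 Proof of the second part of Theorem 3.4

There are infinitely many disjoint sets of positive probability, and their probabilities tend to zero. Define $K_k$ by $K_k^{\alpha-1}=4^k$. Select sets $B_k$ among them recursively, with probabilities $p_k$ so small that $T_k=\lceil1/p_k\rceil$ satisfies
$$T_k\ge2T_{k-1},\qquad T_k\ge\sum_{i<k}K_i^\alpha T_i,\qquad \psi(t)\ge K_k^\alpha t\ \text{ for }t\ge T_k/2.$$

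With independent uniform signs, let $f_\sigma=\sigma_k(2^{-k}T_k)^{1/\alpha}$ on $B_k$, and let it vanish elsewhere. Then $\mathbb E\ell(f_\sigma(X_1))\le2$. At the first visit to $B_k$ during $I_{T_k}$, if there is one, put $Y_t=K_kf_\sigma(X_t)$. All other responses are zero. For $T_k/2<T\le T_{k+1}/2$, their total size up to $T$ is at most $2K_k^\alpha T_k\le4\psi(T)$.

With probability at least $(1-e^{-1/2})/2$, this visit occurs and $\sigma_k\hat Y_t\le0$. The learner's gain up to $T_k$ is then at most $T_k$. By (9), that of $f_\sigma$ is at least $(2^k-A_{T_k}\ell(f_\sigma))T_k$. These averages are almost surely bounded by the strong law of large numbers. Hence $\limsup_TR_T(f_\sigma)/T=\infty$ with positive probability. Fubini's theorem lets us fix $\sigma$. ∎

### D.2 Proof of Theorem 3.5

**Necessity.** Let $w$ be a weighted partition such that $\sup_TA_Tw<\infty$ almost surely and $\limsup_TV_Tw>0$ with positive probability. Take $f^*=\sigma_kw^{1/\alpha}$ on cell $k$, with independent uniform signs. These responses have a finite empirical moment.

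At the first visit to a cell, the learner's loss is at least $w(X_t)$ with conditional probability at least $1/2$. Let $Z_T$ be $1/T$ times the sum of $\min(\ell(\hat Y_t,Y_t),w(X_t))$ over the first visits up to $T$. Then $Z_T\le\sup_SA_Sw$ and $\mathbb E[Z_T\mid\mathbb X]\ge V_Tw/2$. By the conditional reverse Fatou lemma, $\limsup_TZ_T>0$ with positive probability. Fubini's theorem lets us fix the signs.

**Sufficiency.** Let $\mathbb X\in\mathrm{SWV}_0$. The windows $I_{\lfloor T/2^j\rfloor}$, $j\ge0$, partition $\{1,\dots,T\}$, and their indices sum to at most $2T$. Taking unit weights therefore shows that $\mathbb X\in\mathrm{SMV}$.

Let $w=\ell(f^*)$ have almost surely bounded averages. By Lemma 4.1, $D$ is continuous at $w$. The same decomposition into windows gives
$$\lim_{M\to\infty}\limsup_T\frac1T\sum_{x\in\{X_1,\dots,X_T\}}w(x)\mathbf 1_{w(x)>M}=0\quad(a.s.).\tag{12}$$

We use the following properties of 2C1NN [Bla22]. On a repeated instance, it predicts the stored response. On a new instance at time $t\ge2$, it predicts $Y_{\phi(t)}$, where $\phi(t)<t$ is a first occurrence determined by the instances alone. Each time is used at most twice as a value of $\phi$. Under SMV, its average loss tends to zero almost surely for every bounded measurable target.

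Put $f_M=f^*\mathbf 1_{w\le M}$. Apart from the first round, the total loss up to $T$ is at most $3^{\alpha-1}$ times
$$\sum_{2\le t\le T,\ X_t\text{ new}}\ell\big(f_M(X_{\phi(t)}),f_M(X_t)\big)+3\sum_{x\in\{X_1,\dots,X_T\}}w(x)\mathbf 1_{w(x)>M}.$$
Almost surely, the first sum is $o(T)$ for every integer $M$. Letting $M\to\infty$ and using (12) completes the proof. ∎
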